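\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}

\begin{document}

\begin{center}
{\large\bf From feature detector to dynamical system:\\
spike-triggered average and covariance determine\\
generic conductance-based neurons with bounded voltage}
\end{center}
\begin{center}
Claude\\
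Autonomous unpublished manuscript
\end{center}

\bigskip
{\flushleft\large\bf Abstract}

\medskip\noindent
White noise analysis of a neuron usually stops at two statistics, the
spike-triggered average (STA) and covariance (STC). We show that, known
exactly, these two generically determine the neuron's nonlinear equations. We
consider conductance-based models with any number of gating variables and
analytic kinetics, whose voltage is confined by reflection to a bounded interval
of arbitrary size. Spikes are threshold crossings, or are emitted through a soft
curved threshold. We call a neuron regular if its gating rates are nonresonant
and every relaxation mode is simple and appears in the STA. Two regular neurons
with the same STA and STC, at one noise level, have the same number of gates,
time constants, activation curves, ionic current and threshold, up to affine
changes of the variables and, for a soft threshold, an overall rate factor. If
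the time constants depend on voltage and the activation curves are monotone,
almost every choice of parameters gives a regular neuron. In particular, for the
Hodgkin-Huxley model with bounded voltage, almost every parameter vector is the
only one that produces its STA and STC.

\section{Introduction}

In white noise analysis one injects a random current into a neuron and computes
the mean and covariance of the current preceding a spike. The result is read as
a set of stimulus features. For the Hodgkin-Huxley (HH) model \cite{hh52}, a few
such features carry much of the information in a spike time \cite{afb}. It is
less clear what the two statistics say about the ion channels that produced them.

Hong, Ag\"uera y Arcas and Fairhall \cite{hong} addressed this by linearizing
the subthreshold dynamics and imposing a threshold in the full state space. The
features are then combinations of the decaying modes of the linear system. They
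observed that if the STA has a component along each feature, its time
derivatives span the whole feature space. For nonlinear models they found
further covariance modes numerically. Other calculations of the STA treat
integrate-and-fire neurons \cite{paninski,famulare,ostojic} or linearized
voltage-gated currents \cite{badel}.

Less is known in the opposite direction. Under weak noise, the STA of an
oscillator gives its phase response curve \cite{egu}. The recovery of a scalar
diffusion from exit times is studied in \cite{balchou}. Work on identifying
hidden gating variables generally starts from recordings of the voltage or of
the clamp current \cite{huys,walch}. Here we ask what can be recovered when only
the stimulus and the spike times are seen. Do the STA and STC determine the
number of hidden variables and their kinetics? Or does one need the entire
Wiener series?

We find that generically the first two orders suffice, with no linearization and
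no assumption that the noise is weak. The key condition is a nonlinear
counterpart of the one in \cite{hong}, with the modes of the Fokker-Planck
equation in place of those of the Jacobian.

Our argument draws on several existing ideas. Expansions in Fokker-Planck modes
are familiar from population dynamics \cite{mattia}. That equation is bilinear in
the input and the density, and a finite-dimensional bilinear system with a
minimal linear part is fixed by its first two kernels \cite{rugh,kga}. The
comparison of two systems along common inputs comes from realization theory
\cite{sussmann}. The use of holomorphic functions for contracting dynamics
follows Ruelle \cite{ruelle}. The work here lies in carrying the bilinear
argument over to the degenerate, non-self-adjoint generator of a neuron, and in
verifying its infinitely many hypotheses for models with finitely many parameters.

\subsection{Conductance-based spiking models}

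The state is $x=(V,w)\in[V_-,V_+]\times[0,1]^d$, with $d\ge1$ gates. We scale the
voltage so that the capacitance is one, and write
\begin{align}
dV&=F(V,w)\,dt+\sigma\,dW+d\ell,\qquad
F(V,w)=-\sum_c g_c\,w^{m_c}(V-E_c),\label{eq:V}\\
dw_i/dt&=k_i(V)\,\bigl(w_i^\infty(V)-w_i\bigr),\qquad i=1,\dots,d.\label{eq:w}
\end{align}
The stimulus is $I=\sigma\,dW/dt$, where $W$ is Brownian motion and $\sigma>0$.
The term $d\ell$ reflects $V$ at $V_\pm$, which may lie as far outside the
physiological range as one likes.

The finitely many channels $c$ have conductances $g_c>0$ and distinct
multi-indices $m_c$. The leak is $c=0$, with $m_0=0$, and each gate occurs in
some channel. The inverse time constants $k_i>0$ and the activation curves
$0<w_i^\infty<1$ are real analytic on $[V_-,V_+]$, and no $w_i^\infty$ is
constant.

The reflection map is Lipschitz \cite{kruk}. The solution $X_t(x,W)$ therefore
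exists for every continuous path $W$ and is continuous in $(x,W)$. A strong
negative constant current holds the voltage at $V_-$, and drives all states
uniformly to
\begin{equation}\label{eq:xstar}
x_*=\bigl(V_-,\,w^\infty(V_-)\bigr).
\end{equation}

We allow two spike rules. Neither resets the state, since the action potential
and the recovery from it are produced by Eqs.~\eqref{eq:V}--\eqref{eq:w}.
\begin{itemize}
\item[(T)] \emph{Threshold crossing.} Fix $\theta\in(V_-,V_+)$ and $\tau>0$. A
spike is recorded whenever $V$ reaches $\theta$ after staying below it for longer
than $\tau$. A short $\tau$ suppresses repeated counts from noisy recrossings,
and a long one selects isolated spikes.
\item[(E)] \emph{Escape through a curved threshold.} Given the trajectory, spikes
are Poisson with rate $\exp(\kappa V-\Theta(w))$, where $\kappa>0$ and $\Theta$
is a real polynomial.
\end{itemize}

\subsection{White noise analysis}

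The driven neuron has a unique stationary law $\mu$ (Lemma~\ref{lem:basic}), and
we work in the stationary state. Let $\bar s(t)$ be the STA at lag $t$, and let
$C(t,t')$ be the STC, with the prior covariance subtracted.

Both spike rules can be expressed through a function $h$ of the state. Under (E),
$h$ is the rate. Under (T), let $h_\Delta(x)$ be the expected number of spikes in
$(\tau,\tau+\Delta]$ given $X_0=x$, and put $h=h_\tau$. These spikes depend only
on the trajectory after time zero. We normalize so that $\mu(h)=1$, and define,
for $s,t>0$,
\begin{equation}\label{eq:data}
\sigma^2S_1(t)=\E\,[h(X_0)I(-t)],\qquad
\sigma^4S_2(s,t)=\E\,[h(X_0)I(-t)I(-t-s)].
\end{equation}
Expressions containing $I$ are understood after integration against test
functions.

Under (E), the right sides are $\bar s(t)$ and $(C+\bar s\otimes\bar s)(t,t+s)$.
Under (T), the Markov property gives the same quantities with all lags increased
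by a common amount, averaged over $(\tau,2\tau]$. Thus the STA and STC determine
$S_1$ and $S_2$. In the same way they determine the corresponding functions for
every normalized $h_\Delta$.

Write $\partial=\partial/\partial V$ and $\partial_i=\partial/\partial w_i$. The
generator of the process is
\begin{equation}\label{eq:L}
L=\frac{\sigma^2}{2}\partial^2+F\,\partial+\sum_i k_i\,(w_i^\infty-w_i)\,\partial_i,
\qquad \partial u=0\ \text{ at }V_\pm .
\end{equation}
In \S\ref{sec:linear} we realize $L$ as an operator with discrete spectrum. Its
nonzero eigenvalues are the exponents of the neuron's relaxation modes.

\begin{definition}
A neuron is \emph{regular} if
\begin{enumerate}
\item[(i)] every eigenvalue of $L$ is algebraically simple, and every nonzero
eigenvalue is a pole of the meromorphically continued Laplace transform of $S_1$;
\item[(ii)] the functions $k_1,\dots,k_d$ are linearly independent over the
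rationals.
\end{enumerate}
\end{definition}

In the first theorem, the two neurons may have different voltage ranges, numbers
of gates, channels and rate functions. Tildes refer to the second neuron.

\begin{theorem}\label{thm:id}
Let two regular neurons be driven with the same $\sigma$, both with rule
\textup{(E)} or both with rule \textup{(T)} and the same $\tau$. If they have the
same STA and STC, then $d=\tilde d$. After relabeling the gates, there is a change
of variables
\begin{equation}\label{eq:iota}
\tilde V=V+\mathrm{const},\qquad \tilde w_i=a_iw_i+b_i,\quad a_i>0,
\end{equation}
which carries the voltage range and Eqs.~\eqref{eq:V}--\eqref{eq:w} of the first
neuron to those of the second. Under \textup{(T)} it carries $\theta$ to
$\tilde\theta$. Under \textup{(E)} it matches the two rates up to a constant
factor.
\end{theorem}

A change of variables of this kind cannot be detected from spike times. The second
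theorem shows that regularity is typical for a given list of channels. It uses
only the usual biophysical parameters, together with one speed factor per gate.

\begin{theorem}\label{thm:gen}
Fix $V_\pm$, $\sigma$, the exponents $m_c$, and functions $k_i^0$ and $w_i^\infty$
as above. Suppose that no $k_i^0$ is constant and that
$w_i^\infty(V_-)\ne w_i^\infty(V_+)$ for every $i$. Put $k_i=z_ik_i^0$ with
$z_i>0$.
\begin{enumerate}
\item[(T)] For each $\theta$, and all $\tau$ outside a countable set, the neuron
is regular for Lebesgue almost every $(g,E,z)$.
\item[(E)] For each $\kappa$, with $\Theta$ ranging over any finite-dimensional
linear space of real polynomials, the neuron is regular for Lebesgue almost every
$(g,E,z,\Theta)$.
\end{enumerate}
\end{theorem}

\section{Linear description of the dynamics}\label{sec:linear}

\subsection{Relaxation modes}

Noise enters through the voltage alone, so $L$ is not elliptic. However,
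Eq.~\eqref{eq:w} is affine in $w$. On a monomial $w^m$, the term
$-k_iw_i\partial_i$ is multiplication by $-m_ik_i$. It damps high powers much as
diffusion damps high frequencies. We therefore expand in powers of the gates.

Take an integer $p\ge d+1$ and a number $R>2(p+1)$. Let $\cH$ be the Hilbert space
of series
\[
u=\sum_m u_m(V)\,w^m,\qquad \|u\|^2=\sum_m R^{2|m|}\|u_m\|_{L^2}^2<\infty .
\]
Let $\cV$ be the subspace with finite squared norm
$\|u\|^2+\|\partial u\|^2+\sum_m|m|R^{2|m|}\|u_m\|_{L^2}^2$. By the Cauchy-Schwarz
inequality, $\cV$ embeds continuously in the continuous functions on the state
space.

We will also need complex parameters. Write
$F=\sum_cw^{m_c}(\gamma_c-g_cV)$, with $\gamma_c=g_cE_c$, and $k_i=z_ik_i^0$. Let
$\Omega$ be the connected open set of vectors $\omega=(\gamma,g,z)$ in which
$\gamma_c,g_c\in\C$ are arbitrary, $z_i\neq0$ and $|\arg z_i|<1/R$. Under (E) we
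append the complex coordinates of $\Theta$ to $\omega$. By a root vector we mean
an eigenvector or a generalized eigenvector.

\begin{lemma}\label{lem:basic}
For $\omega\in\Omega$, Eq.~\eqref{eq:L} defines the generator of a holomorphic
semigroup $P_t$ on $\cH$, with the following properties.
\begin{enumerate}
\item[(a)] The resolvent and $P_t$, $t>0$, are holomorphic in $\omega$ as maps
$\cH\to\cV$, and $\|\partial P_t\|=O(t^{-1/2})$ as $t\to0$.
\item[(b)] On a compact set of parameters, for any sufficiently large $\lambda_*$,
the operators $Y=(\lambda_*-L)^{-1}$ are bounded in the Schatten $p$-norm. Their
numerical ranges lie in a sector $|\arg\zeta|\le\vartheta$ with
$\vartheta<\pi/(2p+2)$.
\item[(c)] The root vectors of $L$ span a dense subspace of $\cH$ and of $\cV$.
Those of $L^*$ span a dense subspace of $\cH$.
\item[(d)] For real $\omega$, $u\in\cH$ and $t>0$, we have $P_tu(x)=\E_x\,u(X_t)$.
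Zero is a simple eigenvalue, the stationary law $\mu$ is unique, and $\mu$ is a
bounded functional on $\cH$.
\item[(e)] Before normalization, $h$ and $h_\Delta$ are entire in $w$, and extend
to entire $\cH$-valued functions of $\omega$.
\end{enumerate}
\end{lemma}

The proof is in appendix~\ref{app:gen}. Part (c) rests on the following theorem of
Keldysh and Lidskii \cite[Ch.~V, Thm.~6.1]{gk}, which we will use again.
\begin{quote}
{\bf Completeness theorem.} If an injective operator belongs to the Schatten class
of order $p\ge1$, and its numerical range lies in a sector with vertex $0$ and
opening at most $\pi/p$, then its root vectors span a dense subspace.
\end{quote}
These hypotheses pass to the adjoint. They also pass to the restriction to any
closed invariant subspace, so every such subspace is the closed span of the root
vectors it contains.

Let $\Pi_\lambda$ be the spectral projection at an eigenvalue $\lambda$. It has
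finite rank, and $\Pi_0u=\mu(u)\,1$ for real parameters. For real parameters the
eigenvalues and root spaces do not depend on $R$. Indeed, the inclusion of one
space $\cH$ in another has dense range, and by (d) it intertwines the semigroups,
hence also the projections.

\subsection{The first two kernels}

Let $f$ be a real step function on $[0,t]$, and let $U^f$ be the ordered product
of the semigroups generated by $L+\sigma f\partial$ on its steps. By
Lemma~\ref{lem:basic}(d) and the Cameron-Martin formula,
\begin{equation}\label{eq:cm}
\E\Bigl[u(X_t)\exp\Bigl(\int f\,dW-\tfrac12\int f^2\Bigr)\Bigr]=\mu(U^fu).
\end{equation}
The bound on $\partial P_t$ gives the norm convergent expansion
\begin{equation}\label{eq:dyson}
U^f=\sum_{n\ge0}\sigma^n\!\!\int\limits_{0<t_1<\dots<t_n<t}\!\!
f(t_1)\cdots f(t_n)\;
P_{t_1}\,\partial P_{t_2-t_1}\cdots\partial P_{t-t_n}\;dt_1\cdots dt_n .
\end{equation}
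Comparing terms of first and second order in $f$, and using $\mu P_t=\mu$, we find
\begin{equation}\label{eq:kernels}
S_1(t)=\mu(\partial P_th),\qquad S_2(s,t)=\mu(\partial P_s\,\partial P_th).
\end{equation}
The Laplace transform of $S_1$ is therefore the meromorphic function
$\mu(\partial(\lambda-L)^{-1}h)$. At a simple eigenvalue its residue is
\begin{equation}\label{eq:amp}
A(\lambda)=\mu(\partial\,\Pi_\lambda h).
\end{equation}
We call this the amplitude of the mode. Condition (i) says that the spectrum is
simple and that $A(\lambda)\ne0$ for $\lambda\ne0$.

\section{Recovery of the nonlinear system}

In this section we prove Theorem~\ref{thm:id}. We use the same $p$, $R$ and
$\lambda_*$ for both neurons.

\subsection{Higher order terms from the first two}

Since $S_1=\tilde S_1$, condition (i) shows that $L$ and $\tilde L$ have the same
eigenvalues and the same amplitudes. Define the eigenfunctions
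$\varphi_\lambda=\Pi_\lambda h$ and
$\tilde\varphi_\lambda=\tilde\Pi_\lambda\tilde h$. None is zero, and
$\varphi_0=\tilde\varphi_0=1$.

To each $u\in\cH$ we assign its mean and its first order kernel,
\[
\cO u=\bigl(\mu(u),\ s\mapsto\mu(\partial P_su)\bigr),
\]
and we consider the pairs for which these agree:
\[
\Gamma=\{(u,\tilde u)\in\cH\oplus\tilde\cH:\ \cO u=\tilde\cO\tilde u\}.
\]
This is a closed subspace, invariant under $P_t\oplus\tilde P_t$ and hence under
$Y\oplus\tilde Y$. By the completeness theorem it is the closed span of its root
vectors.

Because both spectra are simple, a root vector has the form
$(\alpha\varphi_\lambda,\tilde\alpha\tilde\varphi_\lambda)$. We have
$\cO\varphi_0=(1,0)$ and $\cO\varphi_\lambda=(0,A(\lambda)e^{\lambda s})$ for
$\lambda\ne0$, and likewise for the second neuron. So the vector lies in $\Gamma$
exactly when $\alpha=\tilde\alpha$. Thus
\begin{equation}\label{eq:span}
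\Gamma=\overline{\operatorname{span}}\,\{(\varphi_\lambda,\tilde\varphi_\lambda)\}.
\end{equation}

Now we use the covariance. By Eq.~\eqref{eq:kernels},
\[
\cO(\partial P_th)=\bigl(S_1(t),S_2(\cdot,t)\bigr)=\tilde\cO(\partial\tilde P_t\tilde h).
\]
Take the Laplace transform in $t$, and then the residue at $\lambda$. This gives
$(\partial\varphi_\lambda,\partial\tilde\varphi_\lambda)\in\Gamma$. By
Eq.~\eqref{eq:span}, the bounded operator $\partial P_t\oplus\partial\tilde P_t$
maps $\Gamma$ into itself. Every term of Eq.~\eqref{eq:dyson} then preserves
$\Gamma$, so that
\[
\mu(U^f\varphi_\lambda)=\tilde\mu(\tilde U^f\tilde\varphi_\lambda)
\qquad\text{for all $f$ and $\lambda$.}
\]
Agreement at two orders has thus forced agreement at all orders.

The exponentials in Eq.~\eqref{eq:cm} span a dense subspace of the square
integrable functionals of $W$. Therefore
\begin{equation}\label{eq:paths}
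\int\varphi_\lambda\bigl(X_t(x,W)\bigr)\,\mu(dx)
=\int\tilde\varphi_\lambda\bigl(\tilde X_t(\tilde x,W)\bigr)\,\tilde\mu(d\tilde x)
\end{equation}
for almost every $W$. Both sides are continuous in $W$, and Wiener measure has
full support. Hence Eq.~\eqref{eq:paths} holds for every continuous input path.

\subsection{Voltage and channel kinetics}

Let $\cZ$ be the closure of the set of pairs of states that can be reached from
$(x_*,\tilde x_*)$ by a common input. In Eq.~\eqref{eq:paths}, precede any input by
a strong negative current, and let the duration of that current tend to infinity.
By Eq.~\eqref{eq:xstar},
\[
\varphi_\lambda(x)=\tilde\varphi_\lambda(\tilde x)
\qquad\text{for all $\lambda$ and all }(x,\tilde x)\in\cZ .
\]
The eigenfunctions of each neuron separate its states, because their span is dense
in $\cV$, which contains the coordinate functions. Hence for two pairs
$(x,\tilde x)$ and $(x',\tilde x')$ in $\cZ$,
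\begin{equation}\label{eq:inj}
x=x'\iff\tilde x=\tilde x'.
\end{equation}

The set $\cZ$ is closed and invariant under common inputs. It is therefore
invariant under instantaneous charge pulses, which shift both voltages by the same
amount, stopping at the barriers, and leave the gates fixed. A negative pulse of
size $Q$ has the same effect on the first neuron as a very large one exactly when
$Q\ge V-V_-$. By Eq.~\eqref{eq:inj}, $V-V_-=\tilde V-\tilde V_-$ on $\cZ$. Positive
pulses give $V_+-V=\tilde V_+-\tilde V$. After a shift of origin, the voltage
ranges coincide and $V=\tilde V$ on $\cZ$.

At interior voltages, applying zero input for a short time now gives
$F(V,w)=\tilde F(V,\tilde w)$. Write $F=J(w)-G(w)V$, where $G=\sum_cg_cw^{m_c}$.
Pulses change $V$ without changing the gates, so
\begin{equation}\label{eq:GJ}
G(w)=\tilde G(\tilde w),\qquad J(w)=\tilde J(\tilde w)\qquad\text{on }\cZ .
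\end{equation}

The input $-F(v,w(t))$ clamps the first neuron at an interior voltage $v$, and so
clamps the second as well. Hold the voltage at $v'$ for a time tending to infinity,
and then step to $v$. Along the resulting curve in $\cZ$,
\begin{equation}\label{eq:clamp}
G(w(t))=\sum_mG_m\,y^m\,e^{-m\cdot k(v)\,t},\qquad y=w^\infty(v')-w^\infty(v),
\end{equation}
where the $G_m$ are the Taylor coefficients of $G$ at $w^\infty(v)$. Those of first
order are positive, since every gate occurs in a channel. Similar expansions hold
for $J$, $\tilde G$ and $\tilde J$.

By condition (ii) and analyticity, for all but countably many $v$ the numbers
$k_i(v)$ are rationally independent, and so are the $\tilde k_i(v)$. Take such a
$v$, and choose $v'$ so that no component of $y$ or $\tilde y$ vanishes. The
nonzero decay rates present in Eq.~\eqref{eq:clamp} then generate the same additive
semigroup as the $k_i(v)$. The $k_i(v)$ are exactly those elements of the semigroup
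that are not a sum of two elements.

By Eq.~\eqref{eq:GJ}, it follows that $d=\tilde d$ and that the $\tilde k_i(v)$ are
a permutation of the $k_i(v)$. Some permutation occurs for uncountably many $v$.
After relabeling, analyticity gives $\tilde k_i=k_i$ identically.

Now fix one such $v$ and let $v'$ vary. The coefficients of $e^{-k_i(v)t}$ give
$\tilde y_i=a_iy_i$, with $a_i>0$ independent of $v'$. Thus
$\tilde w_i^\infty=a_iw_i^\infty+b_i$. The remaining coefficients give
$G_m=\tilde G_ma^m$ and $J_m=\tilde J_ma^m$. Hence the map $\iota$ in
Eq.~\eqref{eq:iota} satisfies $\tilde F\circ\iota=F$, and it carries one set of
equations to the other.

\subsection{The threshold}

The box $[V_-,V_+]\times\prod_iw_i^\infty([V_-,V_+])$ is invariant, so it carries
$\mu$. The map $\iota$ sends it onto the corresponding box of the second neuron,
and sends $\mu$ to $\tilde\mu$.

The function $u=h-\tilde h\circ\iota$ lies in $\cH$, because
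Lemma~\ref{lem:basic}(e) holds for every large $R$. By Eq.~\eqref{eq:data}, it
satisfies $\cO u=0$. Taking residues gives $\mu(\partial\Pi_\lambda u)=0$. Since
$\Pi_\lambda u$ is a multiple of $\varphi_\lambda$ and $A(\lambda)\ne0$, we get
$\Pi_\lambda u=0$ for $\lambda\ne0$. Also $\Pi_0u=0$. Thus $u$ is orthogonal to all
root vectors of $L^*$, and $u=0$. This settles rule (E).

Under (T), the same argument applies to each $h_\Delta$. Before normalization, the
mean of $h_\Delta$ is $\Delta$ times the firing rate. So $h_\Delta$ and
$\tilde h_\Delta\circ\iota$ are proportional for almost every $V$, with a positive
factor independent of $\Delta$.

Suppose that $\theta<\tilde\theta$, and start from a state in the box with
$\theta<V<\tilde\theta$. For the first neuron to spike in $(\tau,\tau+\Delta]$, its
voltage must reach $\theta$ by time $\Delta$. The probability of this vanishes
faster than any power of $\Delta$.

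The second neuron spikes in that window if its first passage to $\tilde\theta$
falls there. Reflected Brownian motion has a positive continuous first passage
density. By Girsanov's formula and the Cauchy-Schwarz inequality, the probability
is therefore at least a constant times $\Delta^2$. Letting $\Delta\to0$ along a
sequence gives a contradiction. By symmetry $\theta=\tilde\theta$, which proves
Theorem~\ref{thm:id}. \qed

\section{Parameter dependence}

We turn to Theorem~\ref{thm:gen}. Condition (ii) can fail only when $z$ lies on one
of countably many hyperplanes, so only (i) is at issue. The map
$(g,E)\mapsto(g,\gamma)$ preserves null sets, and we leave $h$ unnormalized.

Our plan is to continue each mode analytically to a neuron with slow, weak
channels, where its amplitude can be computed.

\subsection{Continuation of the modes}

Let
\[
\Sigma=\{(\omega,\lambda)\in\Omega\times\C:\ \lambda\text{ is an eigenvalue of }L(\omega)\}.
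\]
By analytic perturbation theory \cite[Ch.~VII]{kato}, $\Sigma$ is locally the zero
set of a characteristic polynomial, monic in $\lambda$ with coefficients
holomorphic in $\omega$. It is thus an analytic hypersurface. It has countably many
irreducible components, each defined locally by a monic factor of that polynomial.
One component is $\{\lambda=0\}$. For the standard facts about analytic sets used
here, see \cite{chirka}.

Since $L$ is not self-adjoint, the eigenvalues in a component might conceivably
escape to infinity before we reach a solvable neuron. The next lemma excludes this.
Its proof uses subharmonicity of spectral sums, in the spirit of \cite{aupetit}.

\begin{lemma}\label{lem:escape}
Every irreducible component $\cC$ of $\Sigma$ projects onto all of $\Omega$.
\end{lemma}

\begin{proof}
The projection is nonempty and open. Suppose it has a boundary point
$\omega_1\in\Omega$. Take a small ball centered at $\omega_1$, and choose
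$\lambda_*$ for this ball as in Lemma~\ref{lem:basic}(b).

List the numbers $\zeta_n(\omega)=1/(\lambda_*-\lambda)$ for the points of $\cC$
above $\omega$, with their multiplicities in the reduced local equation of $\cC$.
They are among the eigenvalues of $Y$, counted with multiplicity. By Weyl's
inequality and the sector condition,
\begin{equation}\label{eq:weyl}
\sum_n|\zeta_n|^p\le\mathrm{const},\qquad \re\zeta_n^{\,p+1}>0 .
\end{equation}

For $\delta>0$, the function $\psi(\zeta)=\delta|\zeta|^p-\re\zeta^{p+1}$ is
subharmonic, and it is at least $(\delta/2)|\zeta|^p$ on $|\zeta|\le\delta/2$. For
$0<\delta'<(\delta/2)^{p+1}$, put
\[
\psi_{\delta'}=\max(\psi-\delta',0)\ \text{ on }|\zeta|\le\delta/2,\qquad
\psi_{\delta'}=\psi-\delta'\ \text{ elsewhere.}
\]
The two expressions agree near the circle. So $\psi_{\delta'}$ is continuous and
subharmonic, and it vanishes near zero.

Locally in $\omega$, the sum $\sum_n\psi_{\delta'}(\zeta_n(\omega))$ runs over the
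roots of a monic polynomial with holomorphic coefficients. It is therefore
plurisubharmonic. At $\omega_1$ the sum is empty, so its integral over the ball is
nonnegative.

On bounded sets, $|\psi_{\delta'}(\zeta)|\le\mathrm{const}\,|\zeta|^p$ uniformly in
$\delta'$. By Eq.~\eqref{eq:weyl} we may let $\delta'\to0$ and then $\delta\to0$,
obtaining
\[
\int\sum_n\re\zeta_n(\omega)^{p+1}\,d\omega\le0 .
\]
But the integrand is nonnegative, and it is positive on the projection of $\cC$,
which meets the ball in a nonempty open set. This is a contradiction. Since
$\Omega$ is connected, the lemma follows.
\end{proof}

Let $\Sigma^\circ$ be the part of $\Sigma$ where $\lambda\ne0$ and both $\lambda$
and $0$ are simple. There the amplitude extends holomorphically by
\begin{equation}\label{eq:ampc}
A\cdot1=\Pi_0\,\partial\,\Pi_\lambda h .
\end{equation}
It suffices to prove the following statement.
\begin{equation}\label{eq:goal}
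\text{Every component $\cC\ne\{\lambda=0\}$ contains a point of $\Sigma^\circ$ where $A\ne0$.}
\end{equation}

Indeed, $\cC\setminus\Sigma^\circ$ is then a proper analytic subset of $\cC$. Its
complement in $\cC$ is a connected manifold, on which $A\not\equiv0$. The points of
$\cC$ that lie outside $\Sigma^\circ$ or have $A=0$ thus form a countable union of
complex manifolds of dimension less than $\dim\Omega$. By the rank theorem and
induction on dimension, their projection lies in countably many complex
submanifolds of $\Omega$ of positive codimension. Each of these meets the real
parameters in a null set. Condition (i) holds outside the union of these null sets.

\subsection{Passive membrane}

Rescale voltage and time so that $[V_-,V_+]=[0,\pi]$ and $\sigma^2=2$. For a
constant drift $F=\eta$, the voltage has generator $L_V=\partial^2+\eta\partial$.
This is self-adjoint for the inner product $\ip{\cdot}{\cdot}$ given by the
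probability density proportional to $e^{\eta V}$. Its orthonormal eigenfunctions
are $e_0=1$, with $\lambda_0=0$, and
\begin{equation}\label{eq:ej}
e_j\propto e^{-\eta V/2}\Bigl(j\cos jV+\frac\eta2\sin jV\Bigr),\qquad
\lambda_j=-j^2-\frac{\eta^2}4,\qquad j\ge1.
\end{equation}

Let $h^0(V)$ be the function $h$ for this drift, with $\Theta=0$ under (E). Define
averaged rates and steady states by
\[
\bar k_{ij}=\ip{e_j}{k_i^0e_j},\qquad
\bar w_{ij}=\ip{e_j}{k_i^0w_i^\infty e_j}/\bar k_{ij}\in(0,1),
\]
and write $\bar w_j=(\bar w_{1j},\dots,\bar w_{dj})$. Appendix~\ref{app:passive}
proves the following.

\begin{lemma}\label{lem:passive}
There is an $\eta>0$ such that, for all $i$ and all $j\ge1$,
\[
\ip{e_j}{e_j'}=-\eta/2,\qquad \ip{1}{e_j'}\ne0,\qquad
\bar w_{ij}\ne\bar w_{i0},\qquad \ip{e_j}{h^0}\ne0 .
\]
Under \textup{(T)}, the last assertion holds for all but countably many $\tau$.
\end{lemma}

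Fix this $\eta$. Multiplying the $k_i^0$ by positive constants only reparametrizes
$z$, and leaves $\bar w_{ij}$ unchanged. By choosing the constants outside countably
many proper subspaces, we may assume two things. First, for each $j\ge0$ the numbers
$\bar k_{1j},\dots,\bar k_{dj}$ are rationally independent. Second, $n\cdot k^0(V)$
is nonconstant for every multi-index $n\ne0$.

Consider the two-parameter family
\[
k_i=\eps k_i^0,\qquad F=\eta+\eps qB(w),\qquad B=\sum_{c\ne0}w^{m_c},\qquad\Theta=0 .
\]
It lies in $\Omega$ for $\eps>0$, and its generator is
\[
L=L_V+\eps M+\eps qB\partial,\qquad M=\sum_ik_i^0\,(w_i^\infty-w_i)\,\partial_i .
\]

At $q=0$, the operator preserves the space $\cP_N$ of polynomials of degree at most
$N$ in $w$ with coefficients in $L^2$. On $\cP_N$ it is triangular, with diagonal
entries $L_V-\eps\,n\cdot k^0(V)$ for $|n|\le N$. These Sturm-Liouville operators
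have simple eigenvalues, analytic in real $\eps$:
\begin{equation}\label{eq:lnj}
\lambda_{nj}(\eps)=\lambda_j-\eps\sum_in_i\bar k_{ij}+O(\eps^2).
\end{equation}
The union of the $\cP_N$ is dense, and each spectral projection has finite rank and
preserves every $\cP_N$. Its range therefore lies in some $\cP_N$. So the
$\lambda_{nj}(\eps)$ form the entire spectrum at $q=0$, with multiplicity.

By Eq.~\eqref{eq:lnj}, these are distinct analytic functions. The spectrum is thus
simple for all but countably many $\eps>0$; we call these values admissible. By
Lemma~\ref{lem:escape}, a component $\cC$ contains some $\lambda_{nj}(\eps)$ at an
admissible $\eps$. There $\Sigma$ is locally a single graph, so $\cC$ contains an
arc of this curve. By analyticity it contains the whole curve.

For admissible $\eps$ and $(n,j)\ne(0,0)$, continue the eigenvalue to small $q$, and
expand its amplitude as $A=\sum_rA_rq^r$. To prove \eqref{eq:goal}, we need for each
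$(n,j)\ne(0,0)$ an admissible $\eps$ and an $r$ with $A_r\ne0$.

Each $A_r$ can be computed on a single space $\cP_N$. If $\cR$ is the resolvent at
$q=0$, the coefficient of $q^r$ in $\Pi_\lambda$ or $\Pi_0$ is the residue of
\begin{equation}\label{eq:pert}
\cR\,(\eps B\partial\,\cR)^r
\end{equation}
at the corresponding eigenvalue. Under (E) we have $h=h^0$. Under (T), by
Eq.~\eqref{eq:girs} in the appendix, $h=h^0+\sum_{r\ge1}(\eps q)^rh^r$, where $h^r$
is a polynomial in $w$ of degree at most $r\deg B$ and is entire in $\eps$. Thus
Eq.~\eqref{eq:ampc} gives a finite formula for $A_r$ on $\cP_N$, with $N$ depending
only on $r$ and $n$. On that space $M$ is bounded.

\subsection{Slow gating}\label{sec:slow}

Suppose $j\ge1$. We compute the limit of each $A_r$ as $\eps\to0$. Let $Q_j$ be the
orthogonal projection onto $e_j$ in the voltage variable, and put $y=w-\bar w_j$.
The compression of $M$ by $Q_j$ is
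\[
M_j=-\sum_i\bar k_{ij}\,y_i\,\partial_i .
\]
Its eigenfunctions are the monomials $y^n$, and their eigenvalues are distinct.

For $\zeta\ne0$, we have $\eps(\lambda_j+\eps\zeta-L_V)^{-1}\to Q_j/\zeta$ as a map
from $L^2$ to $H^1$. The resolvent identity then gives, on $\cP_N$ and in the same
sense,
\[
\eps\,\cR(\lambda_j+\eps\zeta)\longrightarrow(\zeta-M_j)^{-1}Q_j ,
\]
uniformly on a small circle around any eigenvalue of $M_j$. Insert this in the
contour integral of Eq.~\eqref{eq:pert}, and use $Q_j\partial Q_j=-(\eta/2)Q_j$.
Order by order in $q$, the projection $\Pi_\lambda$ tends to $Q_j$ times the
corresponding spectral projection of $M_j-q\eta B/2$.

This limiting operator can be diagonalized. Let $U(w)$ be the polynomial with
\[
M_jU=\frac\eta2\bigl(B-B(\bar w_j)\bigr),\qquad U(\bar w_j)=0 .
\]
As formal power series in $q$,
\[
M_j-\frac{q\eta}2B=e^{qU}\Bigl(M_j-\frac{q\eta}2B(\bar w_j)\Bigr)e^{-qU}.
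\]
The projection therefore sends $1$ to $c_n(q)\,e^{qU}y^n$, where $c_n(q)$ is the
coefficient of $y^n$ in $e^{-qU}$.

The same calculation applies to $\Pi_0$, and is simpler because $\partial e_0=0$.
Its limit is $Q_0$ followed by evaluation at $w=\bar w_0$. Combining the two limits,
we obtain, order by order,
\begin{equation}\label{eq:limit}
\sum_rA_rq^r\longrightarrow
\ip{e_j}{h^0}\,\ip{1}{e_j'}\,(\bar w_0-\bar w_j)^n\,e^{qU(\bar w_0)}\,c_n(q).
\end{equation}

The first three factors are nonzero by Lemma~\ref{lem:passive}. The coefficient of
$q^{|n|}$ in $c_n(q)$ is
\[
\prod_i\frac{\bigl(-\partial_iU(\bar w_j)\bigr)^{n_i}}{n_i!}
=\prod_i\frac1{n_i!}\Bigl(\frac{\eta\,\partial_iB(\bar w_j)}{2\bar k_{ij}}\Bigr)^{n_i}>0,
\]
because each gate occurs in $B$. So the series on the right of Eq.~\eqref{eq:limit}
is not zero, and some $A_r$ is nonzero for all small admissible $\eps$.

\subsection{The slowest modes}

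There remain the modes with $j=0$ and $n\ne0$, whose amplitudes vanish in this limit.
We connect them to the others through complex values of $\eps$, in the way that the
levels of an anharmonic oscillator are connected \cite{benderwu}.

Put $K=n\cdot k^0$, and consider the analytic curve of pairs $(\eps,\lambda)\in\C^2$
for which $\lambda$ is an eigenvalue of $L_V-\eps K$. Let $\cS$ be its irreducible
component through $(0,0)$. We claim that $\cS$ contains $(0,\lambda_j)$ for some
$j\ge1$.

Suppose not. All eigenvalues lie within $|\eps|\max K$ of the set $\{\lambda_j\}$,
whose gaps tend to infinity. For any disc in $\eps$ centered at zero, there are thus
arbitrarily large circles in $\lambda$ that the spectrum never meets. Inside such a
circle, $\cS$ is a finite branched cover of the disc. It has one sheet, as we see at
$\eps=0$.

Hence $\lambda_{n0}(\eps)$ extends to an entire function. It satisfies
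$\re\lambda_{n0}(\eps)\le|\eps|\max K$, so it is affine by the Borel-Carath\'eodory
inequality. But $K$ is not constant, and therefore
\[
\lambda_{n0}''(0)=2\sum_{j\ge1}\frac{\ip{e_j}{K}^2}{|\lambda_j|}>0 .
\]
This proves the claim. By analyticity, $\cS$ contains both real curves
$\lambda_{n0}(\eps)$ and $\lambda_{nj}(\eps)$.

Choose $r$ and $N$ for the mode $(n,j)$ as in \S\ref{sec:slow}. Since $M$ is bounded
on $\cP_N$, the finite formula for $A_r\cdot1$ makes sense for complex $\eps$. It is
holomorphic on the part of $\cS$ where $\lambda$ and $0$ are simple eigenvalues of
$L_V+\eps M$ on $\cP_N$. The excluded set is analytic, and it omits the admissible
real points. It is therefore discrete, and its complement in $\cS$ is connected.

This holomorphic function is not identically zero, by \S\ref{sec:slow}. So it cannot
vanish at all admissible points of the curve $\lambda_{n0}$. This establishes
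\eqref{eq:goal} and proves Theorem~\ref{thm:gen}. \qed

\section{Hodgkin-Huxley model}

For the HH model,
\[
F=-g_{\rm Na}w_1^3w_2(V-E_{\rm Na})-g_{\rm K}w_3^4(V-E_{\rm K})-g_L(V-E_L).
\]
Here $k_i=z_i(\alpha_i+\beta_i)$ and $w_i^\infty=\alpha_i/(\alpha_i+\beta_i)$, with
\begin{align*}
\alpha_1&=\frac{0.1(V+40)}{1-e^{-(V+40)/10}},&
\alpha_2&=0.07e^{-(V+65)/20},&
\alpha_3&=\frac{0.01(V+55)}{1-e^{-(V+55)/10}},\\
\beta_1&=4e^{-(V+65)/18},&
\beta_2&=\frac1{1+e^{-(V+35)/10}},&
\beta_3&=0.125e^{-(V+65)/80}.
\end{align*}
These rates are positive and analytic on the real line. For each gate, one rate
increases and the other decreases, so $w_i^\infty$ is strictly monotone. The three
sums $\alpha_i+\beta_i$ grow at different exponential rates as $V\to-\infty$. Thus
they are nonconstant and pairwise nonproportional on every interval, and
Theorem~\ref{thm:gen} applies.

Within this nine-parameter family we can drop the requirement that the second neuron
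be regular.

\begin{corollary}
Consider the HH model under rule \textup{(T)}, with fixed $V_\pm$, $\sigma$ and
$\theta$, and with $\tau$ outside a countable set. For almost every $(g,E,z)$, no
other value of $(g,E,z)$ gives the same STA and STC.
\end{corollary}

\begin{proof}
Apply the proof of Theorem~\ref{thm:id} to two regular parameter vectors with the same
$S_1$ and $S_2$. The voltage shift is zero. Nonproportionality rules out relabeling
and gives $z=\tilde z$. The activation curves are fixed, so $a_i=1$ and $b_i=0$. Then
$F=\tilde F$ gives the other six parameters. Thus $(S_1,S_2)$ is injective on the
regular vectors, whose complement $\mathcal N$ is null.

Each value $S_1(t)$ or $S_2(s,t)$ is real analytic in the parameters, by
Lemma~\ref{lem:basic}. Suppose that their differentials never span nine dimensions.
Near a point where the span is largest, all these values are constant on the leaves of
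a foliation of positive dimension. By Fubini's theorem, some leaf contains two regular
vectors, which is impossible.

Hence some nine of the values define an analytic map $D$ into $\mathbb R^9$ whose
Jacobian is nonzero almost everywhere. The set $D(\mathcal N)$ is null, and therefore
so is $D^{-1}(D(\mathcal N))$. A parameter vector outside this last set is regular, and
any vector with the same data is regular too. The two vectors are then equal.
\end{proof}

\section{Summary}

We have asked how much of a neuron's dynamics survives in the output of a second order
white noise analysis. Among regular conductance-based neurons with bounded voltage, the
STA and STC fix the number of gates, their kinetics, the ionic current and the
threshold, up to the ambiguities in Theorem~\ref{thm:id}. They therefore also fix every
higher spike-triggered moment.

The two statistics play different roles. The STA lists the relaxation modes of the
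driven neuron, and the STC records how the stimulus couples one mode to another. Every
higher kernel is assembled from these two operations, as in Eq.~\eqref{eq:dyson}. For
linear dynamics, the conclusion drawn in \cite{hong} from a sufficiently rich STA was
that it generates the feature space. For nonlinear dynamics, such an STA together with
the STC determines the equations of motion.

The results have several limits. They concern exact data and give no stability estimate.
Extracting many exponentials from a measured STA is ill conditioned, so uniqueness is
compatible with the practical success of models with few features. The exceptional null
set is not explicit, and we do not certify any one parameter vector, including the
textbook HH values. The proofs use the reflecting barriers and the affine form of the
gate equations. They do not cover an unbounded voltage range, reduced models with
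nonlinear recovery dynamics, or a hard threshold that depends on the gates. We also do
not know whether the STA alone would suffice.

\appendix

\section{Construction of the generator}\label{app:gen}

Here we prove Lemma~\ref{lem:basic}.

\medskip\noindent\emph{Parts (a) and (b).}
Let $(\cdot,\cdot)$ be the inner product of $\cH$, and put $\hat u_m=R^{|m|}u_m$. On
$\cV$, define
\begin{align*}
\fa(u,v)&=\frac{\sigma^2}2(\partial u,\partial v)-(F\partial u,v)
+\sum_i\bigl(k_i(w_i-w_i^\infty)\partial_iu,v\bigr),\\
\fa_0(u,u)&=\frac{\sigma^2}2\|\partial u\|^2+\sum_{i,m}m_i\int|k_i|\,|\hat u_m|^2\,dV,
\end{align*}
where the gate terms are read coefficient by coefficient. Both forms are bounded on
$\cV$. They differ in three ways.
\begin{enumerate}
\item Replacing $k_i$ by $|k_i|$ changes it by at most $|k_i|/R$.
\item The operator $\partial_i$ sends $(w/R)^m$ to $m_i/R$ times the normalized monomial
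with $m_i$ lowered by one. Since $0<w_i^\infty<1$,
\[
|(k_iw_i^\infty\partial_iu,u)|\le\frac1R\sum_m\Bigl(m_i+\frac12\Bigr)\int|k_i|\,|\hat u_m|^2\,dV .
\]
\item Multiplication by the polynomial $F$ is bounded on $\cH$, so
\[
|(F\partial u,u)|\le\frac{\sigma^2}R\|\partial u\|^2+\mathrm{const}\,\|u\|^2 .
\]
\end{enumerate}
For large $\lambda_*$, uniformly on compact parameter sets, these estimates give
\begin{equation}\label{eq:form}
|\fa(u,u)-\fa_0(u,u)|\le\frac2R\bigl(\fa_0(u,u)+\lambda_*\|u\|^2\bigr).
\end{equation}
Thus $\fa+\lambda_*$ is closed, coercive on $\cV$, and sectorial with half-angle
$\vartheta=\arcsin(2/R)\le\pi/R<\pi/(2p+2)$.

Let $-L$ be the operator associated with $\fa$. Then $L$ generates a holomorphic
semigroup \cite[Chs.~VI, IX]{kato}. The form is affine in $\omega$, so the resolvent is
holomorphic as a map into $\cV$. So is $P_t$, by its contour integral. Finally,
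\[
\|P_tu\|_\cV^2\le\mathrm{const}\,|((\lambda_*-L)P_tu,P_tu)|=O(1/t)\,\|u\|^2 .
\]

Let $H_0$ be the positive operator associated with $\fa_0+\lambda_*$. By
Eq.~\eqref{eq:form}, $Y=H_0^{-1/2}(1+Z)^{-1}H_0^{-1/2}$ with $\|Z\|\le4/R<1$. By the
minimax principle, the eigenvalues of $H_0$ are comparable to the numbers $1+j^2+|m|$,
where $j\ge0$ and $m$ runs over the multi-indices. Their powers $-p$ are summable for
$p>d+\frac12$. This gives the Schatten bound. Since $(Yu,u)$ is the complex conjugate of
$(\fa+\lambda_*)(Yu,Yu)$, it lies in the stated sector.

\medskip\noindent\emph{Part (c).}
Apply the completeness theorem to $Y$ and $Y^*$. The map $Y:\cH\to\cV$ is continuous, has
dense range, and preserves the span of the root vectors. So that span is dense in $\cV$
as well.

\medskip\noindent\emph{Part (d).}
If $u$ is in the domain of $L$, its coefficients satisfy the differential equation and
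the boundary condition of Eq.~\eqref{eq:L}. Derivatives in $w$ become bounded when $R$ is
decreased slightly. Solving the equation for $\partial^2u$ and iterating, we see that a
function in the domain of every power of $L$ is smooth on the state space.

Thus $P_tu$ is smooth for $t>0$. It\^o's formula gives $P_{t+s}u(x)=\E_xP_su(X_t)$, since
the boundary condition removes the reflection term. Letting $s\to0$ proves
$P_tu(x)=\E_xu(X_t)$ on the domain of $L$, and by density on $\cV$.

In particular $|\E_xu(X_t)|\le\mathrm{const}\,\|u\|$, uniformly in $x$ for fixed $t>0$.
Taking $u=u(V)$ shows that $V_t$ has a density bounded in $L^2$. The function
$V\mapsto\sup_{w\in[0,1]^d}|u(V,w)|$ has $L^2$ norm at most $\mathrm{const}\,\|u\|$, so
the identity extends to all of $\cH$.

A stationary law exists by compactness and the Feller property. It is bounded on $\cH$
because $\mu(u)=\mu(P_1u)$.

Suppose $Lu=0$. We may take $u$ real, and let it attain its maximum at $x$. Then
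$u(X_t(x,W))=u(x)$ almost surely, hence for every input. By Eq.~\eqref{eq:xstar}, the
maximum is $u(x_*)$. The same holds for the minimum, so $u$ is constant. The equation
$Lu=1$ has no solution, since it would give $\E_xu(X_t)=u(x)+t$. So zero is simple.

Every stationary law annihilates the range of $L$, which contains the root vectors with
$\lambda\ne0$. By (c), and since polynomials belong to $\cV$, the stationary law is
unique.

\medskip\noindent\emph{Part (e).}
This is clear under (E). Under (T), let $V_s$ be the reflection of $V+\sigma W_s$, and
let $w_s$ solve Eq.~\eqref{eq:w} along this path, starting from $w$. The spike count
$\chi$ in $(\tau,\tau+\Delta]$ is bounded and depends only on the voltage path. By
Girsanov's formula,
\begin{equation}\label{eq:girs}
h_\Delta(V,w)=\E\Bigl[\chi\,\exp\Bigl(\frac1\sigma\int_0^{\tau+\Delta}\!F(V_s,w_s)\,dW_s
-\frac1{2\sigma^2}\int_0^{\tau+\Delta}\!F(V_s,w_s)^2\,ds\Bigr)\Bigr].
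\end{equation}
Here $w_s$ is affine in $w$ and entire in $z$. For $(w,\omega)$ in a bounded complex set,
$F(V_s,w_s)$ has a deterministic bound, so the exponential has bounded moments of all
orders. The right side is therefore entire in $(w,\omega)$ and locally bounded, uniformly
in $V$. Cauchy's estimates on a polydisc of radius $2R$ complete the proof. \qed

\section{Modes of the passive membrane}\label{app:passive}

Here we prove Lemma~\ref{lem:passive}. First order perturbation in $\eta$ gives
$\ip{e_j}{e_j'}=d\lambda_j/d\eta=-\eta/2$. By Eq.~\eqref{eq:ej},
$e_j'\propto e^{-\eta V/2}\sin jV$. Also
\begin{equation}\label{eq:sin}
\int_0^\pi e^{aV}\sin jV\,dV=\frac{j\,(1-(-1)^je^{a\pi})}{a^2+j^2}\ne0\qquad\text{for }a>0 .
\end{equation}
Taking $a=\eta/2$ shows that $\ip1{e_j'}\ne0$ for every $\eta>0$.

For $j\ge1$, the weight $e_j^2e^{\eta V}$ is proportional to
$(j\cos jV+\frac\eta2\sin jV)^2$. Thus $\bar w_{ij}$ has the same limit as
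$\eta\to+\infty$ and as $\eta\to-\infty$. In contrast, $\bar w_{i0}$ tends to
$w_i^\infty(\pi)$ and to $w_i^\infty(0)$, which differ by assumption. So
$\bar w_{ij}-\bar w_{i0}$ is a nonzero analytic function of $\eta$. We choose $\eta>0$
outside the countably many zeros of all these functions.

Under (E), $h^0=e^{\kappa V}$ up to a constant factor. Integration by parts gives
$\lambda_j\ip{e_j}{h^0}=-\ip{e_j'}{(h^0)'}$. This is nonzero by Eq.~\eqref{eq:sin} with
$a=\kappa+\eta/2$.

Under (T), consider $L_V$ on $[0,\theta]$, reflecting at $0$ and absorbing at $\theta$.
Let $-\nu_l<0$ be its distinct eigenvalues, and let $f_l$ be its orthonormal
eigenfunctions, extended by zero. The probability of staying below $\theta$ for a time
$t$ is $\sum_le^{-\nu_lt}\ip{f_l}1f_l(V)$.

Divide $[0,\tau]$ into steps of length $\delta$. For each left endpoint $s$, consider the
event that $V_s<\theta$ and that the next passage to $\theta$ occurs in
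$(s+\tau,s+\tau+\delta]$. The number of these events is at most the spike count in
$(\tau,2\tau]$, and equals it for all sufficiently small $\delta$. By the Markov property
and bounded convergence,
\[
\ip{e_j}{h^0}=\Bigl(\int_0^\tau e^{\lambda_js}\,ds\Bigr)
\sum_l\nu_l\,e^{-\nu_l\tau}\,\ip{f_l}1\,\ip{e_j}{f_l}.
\]
Each $\ip{f_l}1$ is a nonzero multiple of $f_l'(\theta)$, and so is nonzero. Some
$\ip{e_j}{f_l}$ is nonzero, because $e_j$ does not vanish identically on $[0,\theta]$.
The sum is therefore a nonzero analytic function of $\tau>0$. Excluding its zeros for all
$j$ removes only countably many values of $\tau$. \qed

\end{document}
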